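# Learning Visibly Pushdown Languages in Polynomial Time without a Tagging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia and Tan's V-Star learns a visibly pushdown language whose call and return symbols are unknown. Its guarantee requires sufficient seed strings, well-matched inputs and uniquely paired brackets, and its search for a tagging takes exponential time. We remove all four restrictions. Every visibly pushdown language can be learned exactly from membership and equivalence queries, in time polynomial in the alphabet size, the counterexample length, and the number of states of its smallest unambiguous automaton. Our hypotheses are chart parsers built by linear algebra. Some change of hypothesis class is necessary: we prove unconditionally that any learner proposing visibly pushdown automata needs time exponential in the alphabet size. We also extend the algorithm to multi-character tokens.

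## 1 Introduction

A grammar for the inputs of a black-box program is useful for testing and validating that program, but it is hard to obtain. Under cryptographic assumptions, general context-free grammars (CFGs) cannot be learned in polynomial time, even with membership and equivalence queries [5].

Many input formats mark their recursion with brackets. Visibly pushdown languages (VPLs) [2] model this with a *tagging*, which declares each letter to be a call, a return, or plain. When the tagging is given, Angluin's method [3] extends to visibly pushdown automata (VPAs).

A black-box program does not reveal its tagging. Jia and Tan [14] addressed this with V-Star. Their main result concerns well-matched VPLs with uniquely paired calls and returns. It states that each such language has a finite set of seed strings from which V-Star finds a suitable tagging, and then an exact automaton. Three gaps remain. The seeds must be supplied, and no polynomial bound on their size is given. The tagging search is exponential in the worst case. Finally, the query bound refers to a canonical automaton for the inferred tagging, which can be exponentially larger than another VPA for the same language.

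We close these gaps by never choosing a tagging. The substrings needed to parse a VPL span a space of small dimension, in a sense that does not mention the tagging, and counterexamples let us capture this space. Below, $\ell$ is the length of the longest counterexample. Our contributions are these.

1. **Polynomial-Time Exact Learning.** Suppose $L\subseteq\Sigma^*$ has an unambiguous $n$-state VPA under some unknown tagging. We learn $L$ in time polynomial in $n$, $|\Sigma|$ and $\ell$ (Theorem 4.2). No seeds are needed, pairing is arbitrary, and unmatched calls and returns are allowed.
2. **A Lower Bound for Tagging Inference.** A learner whose hypotheses consist of a tagging and a VPA needs $2^{\Omega(|\Sigma|)}$ time (Theorem 4.3). This holds even for well-matched, uniquely paired targets whose canonical automata have polynomial size.
3. **Tokens.** Polynomial time also suffices when calls and returns are unknown regular tokens that are never quoted. Quoting is allowed if it is tracked by one of polynomially many candidate finite automata (Theorem 5.1).

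## 2 Related Work

The VPA learners of Isberner [13], Barbot et al. [6], and Michaliszyn and Otop [20] are given the tagging, as is the recent learner of da Silva and Yovine [10]. Black-box tools such as Glade [7], Arvada [15] and Crucio [18] work on untagged strings, but rely on heuristics. To our knowledge, V-Star is the only earlier work that states an exact-learning guarantee for VPLs with an unknown tagging.

The closest algorithm to ours is Clark's learner for congruential CFGs [9]. We take its outer loop: collect the substrings of missed strings, and repair wrong rules by adding contexts. We observe in Proposition 4.3 that Clark's method already handles well-matched VPLs, in time polynomial in the canonical automaton used by V-Star. It must represent congruence classes individually, however, and Proposition 4.4 shows that a small unambiguous VPA can require exponentially many.

Replacing equality of table rows by linear dependence comes from the learning of multiplicity word automata [8] and tree automata [11, 19]. The word algorithms cover no nonregular language, and the tree algorithms require structured inputs. Our profiles form Reutenauer's syntactic algebra [21]. For a fixed tagging, finite Hankel rank was studied by Labai and Makowsky [17]. What is new here is a linear learner that works when the algebra has infinite dimension and the relevant substrings are not identified.

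Our lower bound uses the standard majority adversary [4, 12], with a new family of languages. The auxiliary automata of Section 5 play a role similar to the finite typings that Kuriyama [16] supplies to positive-data learners.

## 3 Background

### 3.1 Grammar Inference

The learner knows the alphabet $\Sigma$ and queries a teacher for a language $L$. A *membership query* asks whether a string is in $L$. An *equivalence query* submits a hypothesis. The teacher either accepts it, in which case learning succeeds, or returns a misclassified string.

A learner runs in *polynomial time* if, at every moment, the time it has used is polynomial in the target size, $|\Sigma|$, and the length $\ell\ge1$ of the longest counterexample so far. Its hypotheses must be evaluable in polynomial time without the teacher.

### 3.2 Visibly Pushdown Automata

Fix a tagging. A VPA has finitely many states, some initial and some final, and starts with an empty stack. A transition on a call pushes one symbol. A transition on a return reads and pops the top symbol, or detects an empty stack and leaves it empty. A transition on a plain letter leaves the stack alone. Only return transitions depend on the stack.

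A run accepts if it ends in a final state. A VPA is *unambiguous* if no string has two accepting runs. In particular, deterministic VPAs are unambiguous.

Calls and returns are matched like parentheses. A string is *well matched* if it has no unmatched call or return, and a language is well matched if all its strings are. It has *unique pairing* if each call letter is only ever matched with one return letter.

V-Star uses *$k$-SEVPAs*, where $k$ is the number of call letters. These are deterministic VPAs in which each call letter always leads to its own entry state. We need one fact from Alur et al. [1]. The states of the minimal $k$-SEVPA of a well-matched VPL $L$ are the classes of $k+1$ equivalence relations on well-matched strings. Each relation identifies $x$ and $y$ whenever $uxv\in L\iff uyv\in L$ for all $u,v$.

## 4 Learning a Character-Based VPL

Section 4.1 states the problem. Section 4.2 gives a learner for all languages of small *parse rank*, and Section 4.3 bounds this rank for VPLs. Section 4.4 proves the lower bound.

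### 4.1 Problem Statement

The target $L$ is accepted by an unambiguous VPA with $n$ states under some tagging. The learner knows neither $n$ nor the tagging. All queries and counterexamples concern untagged strings.

### 4.2 Learning with Small Parse Rank

In this subsection $L$ is arbitrary. Let $f:\Sigma^*\to\mathbb F_2$ be its characteristic function. A *combination* is a finite formal sum of strings over $\mathbb F_2$. We extend concatenation bilinearly and $f$ linearly to combinations. A *context* is a pair of strings. The *profile* of a combination $\alpha$ is the function on contexts
$$[\alpha](u,v)=f(u\alpha v).$$

A *bracketing* of a nonempty string is a full binary tree whose leaves are its letters, in order. The substrings spanned by inner nodes are its *constituents*.

**Definition 4.1 (Parse Rank).** The language $L$ has parse rank at most $d$ if there is a vector space $V$ of dimension at most $d$ such that every nonempty $w\in L$ has a bracketing whose constituents all have profiles in $V$.

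For example, $\{a^jb^j\mid j\ge1\}$ can be bracketed using only the constituents $a^ib^i$ and $a^{i+1}b^i$ with $i\ge1$. These have two profiles in total, so the parse rank is at most 2. The profiles of $a,a^2,a^3,\dots$ are nevertheless linearly independent. The learner must therefore avoid collecting every independent string it meets.

**The table.** The learner keeps a finite set $P\supseteq\Sigma$ of nonempty strings and a finite set $C\ni(\epsilon,\epsilon)$ of contexts. Write $\mathrm{row}(\alpha)$ for the restriction of $[\alpha]$ to $C$. The *table* stores $\mathrm{row}(x)$ for all $x\in P\cup PP$. It determines $\mathrm{row}(\beta\gamma)$ for any two combinations $\beta,\gamma$ of strings in $P$. Put
$$R=\operatorname{span}\{\mathrm{row}(p)\mid p\in P\}.$$

**Definition 4.2 (Hypothesis Parser).** We define a partial function $\mathrm{val}$ from nonempty strings to combinations of strings in $P$. For a letter, $\mathrm{val}(a)=a$. For a longer string $x$, take the leftmost split $x=yz$ such that $\mathrm{val}(y)$ and $\mathrm{val}(z)$ are defined and
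$$\mathrm{row}(\mathrm{val}(y)\,\mathrm{val}(z))\in R.$$
Let $\mathrm{val}(x)$ be a combination of strings in $P$ with this row, chosen by a fixed Gaussian elimination procedure. If there is no such split, $\mathrm{val}(x)$ is undefined.

The parser $\mathcal H(P,C)$ accepts $w\neq\epsilon$ if $\mathrm{val}(w)$ is defined and $f(\mathrm{val}(w))=1$. It stores $f(\epsilon)$ separately.

The parser needs only the table, since $f(\mathrm{val}(w))$ can be read from the column $(\epsilon,\epsilon)$. Dynamic programming over substrings evaluates it with $O(|w|^3)$ linear-algebra operations on the table.

**Algorithm 1.**

1. Set $P=\Sigma$ and $C=\{(\epsilon,\epsilon)\}$.
2. Fill the table and submit $\mathcal H(P,C)$. Stop if it is accepted. Otherwise let $w$ be the counterexample.
3. For every substring $yz$ of $w$ with $\mathrm{val}(y)$ and $\mathrm{val}(z)$ defined, test whether $\mathrm{row}(\mathrm{val}(y)\mathrm{val}(z))=\mathrm{row}(yz)$.
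4. If a test fails, add to $C$ the context given by Proposition 4.1. Otherwise add all nonempty substrings of $w$ to $P$.
5. Return to Step 2.

Every string in $P$ has length at most $\ell$. The next two propositions show that both branches of Step 4 make progress.

**Proposition 4.1.** Suppose a test in Step 3 fails at $(u,v)\in C$. With $O(\ell|P|^2)$ membership queries, one can find a context whose addition to $C$ increases the rank of the table. It is at most $\ell^2$ letters longer than $(u,v)$.

*Proof.* Write $\beta=\mathrm{val}(y)$ and $\gamma=\mathrm{val}(z)$. The failed test says that
$$f\big(u(\beta\gamma+yz)v\big)=1.\tag{1}$$
Over $\mathbb F_2$ we have $\beta\gamma+yz=y(\gamma+z)+(\beta+y)\gamma$. Hence one of the following holds, and $O(|P|^2)$ queries find it.

- $f(uy(\gamma+z)v)=1$. Put $x=z$ and $(u',v')=(uy,v)$.
- $f(u(\beta+y)pv)=1$ for some $p\in P$ occurring in $\gamma$. Put $x=y$ and $(u',v')=(u,pv)$.

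In both cases $f(u'(\mathrm{val}(x)+x)v')=1$, so $x$ is not a letter. Let $x=y'z'$ be the split that defines $\mathrm{val}(x)$, and put
$$\delta=\mathrm{val}(x)+\mathrm{val}(y')\mathrm{val}(z').$$
This is a combination of strings in $P\cup PP$ with $\mathrm{row}(\delta)=0$. Evaluate $f(u'\delta v')$ with $O(|P|^2)$ queries.

If the value is 1, the column $(u',v')$ violates a linear relation satisfied by all existing columns. Adding it increases the rank.

If the value is 0, then (1) holds for $y',z',u',v'$, and we repeat. Since $|y'z'|<|yz|$, there are fewer than $\ell$ repetitions. Each lengthens the context by at most $\ell$. ∎

**Proposition 4.2.** Let $V$ be as in Definition 4.1. If all tests in Step 3 pass, then Step 4 increases the dimension of $V\cap\operatorname{span}\{[p]\mid p\in P\}$.

*Proof.* The parser is correct on $\epsilon$, so $w\ne\epsilon$. If $\mathrm{val}(w)$ were defined, we would have $\mathrm{row}(\mathrm{val}(w))=\mathrm{row}(w)$. This is trivial for a letter, and otherwise follows from the test on the defining split. The parser would then be correct on $w$. Hence $\mathrm{val}(w)$ is undefined, $w$ is rejected, and $w\in L$.

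Take a bracketing of $w$ as in Definition 4.1. Choose a lowest constituent $x$ whose value is undefined. Its children $y,z$ have values, so the tests give
$$\mathrm{row}(x)=\mathrm{row}(\mathrm{val}(y)\mathrm{val}(z)).$$
This row is outside $R$, since otherwise $\mathrm{val}(x)$ would be defined. Thus $[x]$ lies in $V$ but not in the span of the profiles of $P$. Step 4 adds $x$ to $P$. ∎

**Theorem 4.1.** Let $L$ have parse rank at most $d$, and put $N=|\Sigma|+d\ell^2$. Algorithm 1 receives at most $d+N+N^2$ counterexamples and makes $O(\ell^2N^4)$ membership queries. It learns $L$ exactly in time polynomial in $d$, $|\Sigma|$ and $\ell$.

*Proof.* By Proposition 4.2, $P$ is enlarged at most $d$ times, so $|P|\le N$. The table therefore has at most $N+N^2$ rows. Its rank never decreases, and by Proposition 4.1 each new context increases it. So at most $N+N^2$ contexts are added. This bounds the number of counterexamples. The algorithm stops only when its hypothesis is accepted.

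The table has $O(N^4)$ entries. In each of the $O(N^2)$ rounds, Steps 3 and 4 use $O(\ell^2N^2)$ queries. Every context has length $O(\ell^2N^2)$, so all queries have polynomial length. The remaining work is chart parsing and Gaussian elimination. ∎

### 4.3 The Parse Rank of a VPL

We first fix a way to bracket well-matched strings. A *block* is a plain letter, or a string $aB_1\cdots B_jb$ where $a$ is a call, $b$ is a return, and $B_1,\dots,B_j$ are blocks ($j\ge0$). We bracket the latter recursively as
$$(\cdots((aB_1)B_2)\cdots B_j)\,b.$$
A well-matched string is a sequence of blocks, which we join from left to right. In this *standard bracketing*, every constituent is well matched or is a call followed by a well-matched string.

To handle unmatched letters, we add two fresh end markers and put $L^\circ=\{\vdash w\dashv\ \mid w\in L\}$.

**Lemma 4.1.** If $L$ has an unambiguous VPA with $n$ states, then $L^\circ$ has parse rank at most $(|\Sigma|+1)n^2+2n+1$.

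*Proof.* A string $w\in L$ is a sequence of blocks and unmatched letters, in which all unmatched returns precede all unmatched calls. Cut this sequence just before the first unmatched call, or at the end if there is none. Attach the pieces before the cut to $\vdash$, from left to right. Attach the remaining pieces to $\dashv$, from right to left. Join the two halves, and give each block its standard bracketing.

There are five kinds of constituent. We bound the dimension spanned by the profiles of each kind. By unambiguity, the characteristic function of $L^\circ$ at $\vdash w\dashv$ is the number of accepting runs on $w$. We read all counts modulo 2.

1. *A well-matched string $x$.* The number $M_x(p,q)$ of runs on $x$ from $p$ to $q$ does not depend on the initial stack, and these runs restore that stack. Hence
$$[x](\vdash u,\,v\dashv)=\sum_{p,q}M_x(p,q)\,\lambda_{p,q}(u,v).$$
Here $\lambda_{p,q}(u,v)$ counts the pairs formed by an initial run on $u$ ending in $p$ and an accepting run on $v$ from $q$, starting with the stack left by the first run. On all other contexts $[x]$ vanishes. The dimension is at most $n^2$.
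2. *A string $ax$, with $a$ a call and $x$ nonempty and well matched.* We have $[ax](u,v)=[x](ua,v)$. The dimension is at most $n^2$ for each $a$.
3. *A string $\vdash x$, where $x$ has no unmatched call.* Only contexts $(\epsilon,v\dashv)$ matter, and every initial run on $x$ ends with an empty stack. The profile is a fixed linear function of the numbers of such runs ending in each state. The dimension is at most $n$.
4. *A string $x\dashv$, where $x$ has no unmatched return.* Only contexts $(\vdash u,\epsilon)$ matter, and runs on $x$ never inspect the stack left by $u$. The profile is a fixed linear function of the numbers of accepting runs on $x$ from each state. The dimension is at most $n$.
5. *The whole string.* Its profile is the indicator of $(\epsilon,\epsilon)$.

Let $V$ be the sum of these spaces. ∎

**Theorem 4.2 (Exact Learning without a Tagging).** There is a deterministic learner with the following guarantee. If $L\subseteq\Sigma^*$ has an unambiguous $n$-state VPA under some tagging, it learns $L$ exactly in time polynomial in $n$, $|\Sigma|$ and $\ell$. It uses $O(|\Sigma|^2n^4\ell^4)$ equivalence queries, and its only input is $\Sigma$.

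*Proof.* Run Algorithm 1 on $L^\circ$. Answer a membership query $\vdash w\dashv$ with $w\in\Sigma^*$ by asking about $w$, and answer all others negatively. In place of $\mathcal H(P,C)$, submit the parser that adds the markers to its input and then runs $\mathcal H(P,C)$.

If the teacher accepts, we are done. A counterexample $w$ gives the counterexample $\vdash w\dashv$ for Algorithm 1. By Lemma 4.1, Theorem 4.1 applies with $N=O(|\Sigma|n^2\ell^2)$. ∎

If size is measured as in V-Star, ordinary grammars suffice as hypotheses. The next statement applies Clark's method [9] to the bracketing above.

**Proposition 4.3.** Suppose $L$ is well matched and has an $m$-state $k$-SEVPA under some unknown tagging. Then $L^\circ$ can be bracketed using at most $m(|\Sigma|+1)^2$ distinct constituent profiles. Moreover, $L$ can be learned with CFG hypotheses in time polynomial in $m$, $|\Sigma|$ and $\ell$.

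Theorem 4.2 is exponentially stronger in its size parameter.

**Proposition 4.4.** Over a fixed alphabet, there are nonregular well-matched VPLs $E_r$ with unambiguous VPAs of $O(r^3)$ states, such that any choice of bracketings for $E_r^\circ$ uses $2^{\Omega(r)}$ distinct profiles. Consequently, their $k$-SEVPAs have $2^{\Omega(r)}$ states under every tagging that makes them well-matched VPLs.

Both propositions are proved in Appendix A.

### 4.4 The Cost of Tagging Inference

We now show that Theorem 4.2 fails if each hypothesis must be a tagging together with a VPA. We construct many languages with small VPAs that all nearly equal one language $U$, which has no small VPA under any tagging.

Fix $r\ge2$. The alphabet has $3r+4$ letters: $e_0,e_1,\langle,\rangle$, and $a_i,b_{i,0},b_{i,1}$ for $1\le i\le r$. A *slot* is a pair of strings determined by a type and a bit $c$:
$$\text{type }i\ge1:\ (a_ib_{i,c},\ b_{i,1-c}),\qquad\qquad\text{type }0:\ (e_c,\ e_c).$$
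A *round* is a sequence of slots of types $1,\dots,r,0$. Its first $r$ bits form its *key*, and its last bit is its *payload*.

Put $Z=\{e_0,e_1\}\cup\{a_ib_{i,0}b_{i,1}\mid1\le i\le r\}$ and $M=r(r+1)$. Let $U$ consist of all strings
$$X\,\langle z\rangle\,Y,\qquad X=p_1\cdots p_M,\quad z\in Z^*,\quad Y=q_M\cdots q_1,$$
where $(p_1,q_1),\dots,(p_M,q_M)$ form $r$ consecutive rounds. For $\sigma\in\{0,1\}^r$, let $L_\sigma$ consist of the strings of $U$ in which no round has key $\sigma$.

**Lemma 4.2.** Tag $\langle$ and all $a_i$ as calls, $\rangle$ and all $b_{i,\sigma_i}$ as returns, and the other letters as plain. Then $L_\sigma$ is a well-matched VPL with unique pairing, and its minimal $k$-SEVPA has $O(r^7)$ states.

The proof is in Appendix A.

**Lemma 4.3.** Under any tagging, a nondeterministic VPA that agrees with $U$ on all strings of length at most $20r^2$ has at least $2^r$ states.

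*Proof.* We will choose one key $\tau$ and use it in every round. For $\beta\in\{0,1\}^r$, let $X_\beta,Y_\beta$ be the resulting strings with payloads $\beta$. There are two cases.

First, suppose that neither $e_0$ nor $e_1$ is a return, and that for every $i$ at least one of $b_{i,0},b_{i,1}$ is not a return. Choose $\tau$ so that no $b_{i,1-\tau_i}$ is a return. Put $u_\beta=X_\beta\langle\rangle$ and $v_\beta=Y_\beta$. Since $v_\beta$ contains no return, runs on it do not depend on the stack.

Otherwise, some $z_0\in Z$ is a single return, or a letter followed by two returns. Reading $z_0$ takes a stack of height $h$ to one of height at most $\max(h-1,0)$. Choose any $\tau$, let $j=|X_\beta|+1=2r^2+r+1$, and put $u_\beta=X_\beta\langle z_0^{\,j}$ and $v_\beta={\rangle}Y_\beta$. The stack is empty after $u_\beta$.

In both cases $|u_\beta v_{\beta'}|\le9r^2+5r+5\le20r^2$, and $u_\beta v_{\beta'}\in U$ exactly when $\beta=\beta'$. Choose an accepting run on each $u_\beta v_\beta$. If the runs for $\beta\neq\beta'$ were in the same state at the cut, they could be spliced to accept $u_\beta v_{\beta'}$. So these $2^r$ states are distinct. ∎

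**Theorem 4.3 (Lower Bound for VPA Hypotheses).** Consider a deterministic learner for the languages $L_\sigma$ whose hypotheses are VPAs, each under a tagging of its choice. There are a $\sigma$ and a teacher for $L_\sigma$ such that the learner makes at least $2^r/r$ queries or submits a VPA with at least $2^r$ states. Until then, all counterexamples have length at most $20r^2$.

*Proof.* Answer membership queries according to $U$. Given a VPA with fewer than $2^r$ states, return a string of length at most $20r^2$ on which it differs from $U$. Such a string exists by Lemma 4.3.

Each answer concerns one string, and is valid for $L_\sigma$ unless that string lies in $U\setminus L_\sigma$. A string of $U$ has at most $r$ keys, so each answer rules out at most $r$ values of $\sigma$. After fewer than $2^r/r$ answers, some $\sigma$ remains for which all of them are valid, and no hypothesis has been accepted. ∎

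The learner thus needs $2^{\Omega(|\Sigma|)}$ time, although the target size and $\ell$ are polynomial in $|\Sigma|$. For comparison, interleaving a known-tagging learner over all taggings costs $3^{|\Sigma|}$ times a polynomial number of queries.

## 5 Learning a Token-Based VPL

In practical formats a bracket may be several characters long, and the same characters may also occur inside a quoted string. Algorithm 1 extends to this setting.

### 5.1 Problem Statement

Let $H$ be a tagged alphabet of *token kinds*. Each kind $h$ has a regular language $R_h\subseteq\Sigma^+$, and the DFAs for these languages have $s$ states in total. Let $K\subseteq H^*$ be well matched and accepted by an unambiguous VPA with $n$ states and $g\ge1$ stack symbols.

A *tokenization* of $w$ consists of a factorization $w=x_1\cdots x_j$ and a string $h_1\cdots h_j\in K$ with $x_i\in R_{h_i}$. The target $L$ is the set of strings that have a tokenization. We assume that each has only one. The learner is given none of $H$, $R_h$ or $K$.

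For a DFA $D$, let $D(u)$ denote the state reached on $u$.

**Definition 5.1 (Resolving Automaton).** The DFA $D$ *resolves* $L$ if the following holds whenever $uxv,u'xv'\in L$ and $D(u)=D(u')$. The displayed $x$ is a call token of the first string exactly when it is a call token of the second, and likewise for return tokens.

If call and return strings never occur except in those roles, the one-state DFA resolves $L$. This covers `<p>` and `</p>` in the toy XML grammar of [14]. JSON-style quoting needs three states: outside a string, inside a string, and just after an escape character.

### 5.2 Learning with Tokens

Annotate each letter of a string with the state of $D$ just before that letter. Let $L_D$ be the set of annotated strings of $L$.

**Lemma 5.1.** If $D$ has $\kappa$ states and resolves $L$, then $L_D$ has parse rank at most $10\,(\kappa n(s+1))^2g^3$.

The proof is in Appendix B.

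**Theorem 5.1.** Suppose the learner is given a list $\mathcal D$ of DFAs with at most $\kappa$ states each, one of which resolves $L$. Then it can learn $L$ exactly in time polynomial in $|\mathcal D|,\kappa,n,g,s,|\Sigma|$ and $\ell$.

*Proof.* For each $D\in\mathcal D$, run Algorithm 1 on $L_D$. Answer membership queries negatively if they are incorrectly annotated, and otherwise pass the underlying string to the teacher. Each submitted hypothesis first annotates its input, and each counterexample is annotated before use.

Interleave the runs step by step, and stop when any hypothesis is accepted. By Lemma 5.1 and Theorem 4.1, the run for a resolving $D$ needs only polynomially many steps. ∎

Without quoting, the list consists of the one-state DFA. For JSON-style quoting with unknown quote and escape characters, take all three-state DFAs in which all but two letters act alike. There are $O(|\Sigma|^2)$ of these.

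The theorem needs no seeds, unique pairing, or fixed token prefixes and suffixes. It does not formally subsume the token result of [14], which treats quoting through a repetition assumption and membership queries during tokenization.

## 6 Future Work

Our polynomials have high degree, and we have not implemented the algorithm. It would be useful to reduce the number of equivalence queries, ideally to a bound independent of $\ell$. We also leave open whether the list $\mathcal D$ can be removed from Theorem 5.1 in polynomial time, and whether Theorem 4.2 holds with CFG hypotheses.

## 7 Conclusions

Visibly pushdown languages can be learned exactly in polynomial time with no information about their calls and returns. Learners that express each hypothesis through a tagging and a VPA cannot achieve this. A parser based on linear relations among substrings can, and its cost depends only on the smallest unambiguous VPA for the target.

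## A Proofs of Theorems in Section 4

**Proof of Proposition 4.3.** Use the bracketing from Lemma 4.1. Apart from the whole string, its constituents have the forms $\vdash x$, $ax$ and $axb$, where $x$ is well matched, $a$ is a call, and $b$ is a return.

The profile of $\vdash x$ is determined by the state reached on $x$. Reading $ax$ from any configuration pushes a symbol independent of $x$, and ends in the state that $x$ reaches from the entry state of $a$. That state and $a$ determine $[ax]$. Together with $b$, they determine $[axb]$. This gives at most
$$1+m(1+|\Sigma|+|\Sigma|^2)\le m(|\Sigma|+1)^2=:d$$
profiles.

Keep a table for $L^\circ$ as in Section 4.2. The hypothesis has a nonterminal $A_p$ for each $p\in P$, which is a start symbol if $p\in L^\circ$. It has the rule $A_p\to A_qA_{q'}$ when $\mathrm{row}(p)=\mathrm{row}(qq')$, and the rule $A_p\to a$ when $\mathrm{row}(p)=\mathrm{row}(a)$. Before submitting it, intersect with $\vdash\Sigma^*\dashv$ and erase the markers. This takes polynomial time. Let $w$ be a counterexample with its markers restored.

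Suppose $w\notin L^\circ$. Find a derivation of $w$, and replace each $A_p$ by $p$ in its sentential forms. The resulting sequence starts inside $L^\circ$ and ends outside. A step that changes membership gives a context separating two strings of $P\cup PP$ with equal rows. Add this context to $C$. The number of distinct rows increases.

Suppose $w\in L^\circ$. If every constituent of its bracketing shared its profile with a member of $P$, the bracketing would give a derivation of $w$. So adding the nonempty substrings of $w$ to $P$ represents one more of the $d$ profiles.

Thus $P$ is enlarged at most $d$ times and has polynomial size. At most $|P|+|P|^2$ contexts are added, each of length $O(\ell^2)$. ∎

**Proof of Proposition 4.4.** For $r\ge6$, let
$$E_r=\{a^i\#x\#a^j\mid x\in\{0,1\}^r,\ 1\le i,j\le r,\ x_i=x_j=1\}\ \cup\ \{c^td^t\mid t\ge1\},$$
where $c$ is the only call and $d$ the only return. For the first part, an automaton counts $i$, guesses $j$, checks the two bits, and verifies its guess. This is unambiguous and uses $O(r^3)$ states. The second part needs $O(1)$ states and makes $E_r$ nonregular.

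Consider the $2^{r-1}$ strings $\vdash a\#x\#a\dashv$ with $x_1=1$. In the bracketing of each, descend into a child with the most bits until at most $2r/3$ bits remain. The constituent reached has more than $r/3$ bits. It misses at least one $\#$, so one of the two $a$-blocks lies outside it.

Suppose two of these constituents occupy the same positions but differ in bit $p$. Take the context of the one with bit 1, and replace an outside $a$-block by $a^p$. This context separates them.

Hence each pair of an interval and a profile accounts for at most $2^{2r/3}$ strings. There are at most $(r+6)^2$ intervals, so at least $2^{r/3-1}/(r+6)^2$ profiles occur. The bound on $k$-SEVPAs follows from Proposition 4.3. ∎

**Proof of Lemma 4.2.** Call a slot $(p,q)$ of type $i\ge1$ *open* if its bit differs from $\sigma_i$. In an open slot, $p$ is $a_i$ followed by a plain letter, and $q$ is the return $b_{i,\sigma_i}$. In every other slot, $p$ is well matched and $q$ is plain. The strings of $Z$ are well matched.

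It follows that $U$ is well matched. The letter $\langle$ matches $\rangle$, the call of each open slot matches the return of that slot, and $a_i$ only matches $b_{i,\sigma_i}$. A string of $U$ belongs to $L_\sigma$ exactly when every round has an open slot. Being a finite union of sets $X\langle Z^*\rangle Y$, the language $L_\sigma$ is regular and hence a VPL.

Here $k=r+1$. By Section 3.2, it suffices to show that well-matched strings have $O(r^6)$ profiles with respect to $L_\sigma$. Strings that occur in no member of $L_\sigma$ have the zero profile. The others fall into three groups.

*Strings occurring within $X$ or $Y$.* Let $F$ be the set of well-matched strings, including $\epsilon$, that occur within the $X$ or $Y$ part of a member of $L_\sigma$. Such an occurrence contains no call or return of an open slot, because the partner would lie outside it. Between two consecutive $e$-letters lie the key slots of a whole round, one of which is open. So the occurrence has at most one $e$-letter and has length $O(r)$.

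Within the occurrence, the slot types follow a fixed cyclic order. If it lies in $X$, each $a_i$ is followed by $b_{i,\sigma_i}$. If it lies in $Y$, each $b$-letter has the form $b_{i,1-\sigma_i}$. The string is therefore determined by its side, first letter, length and $e$-letter. Hence $|F|=O(r^2)$.

*Other strings without $\langle$ or $\rangle$.* Every occurrence of such a string in $L_\sigma$ lies within $z$. No letter appears twice among the strings of $Z$. Membership in $Z^*$ can thus be checked from the first letter, the last letter, and the adjacent pairs. Two strings of this group with the same first and last letters are therefore interchangeable. This gives $O(r^2)$ profiles.

*Strings containing $\langle$ or $\rangle$.* Such a well-matched string $x$ contains both. Fix an occurrence of $x$ in a member of $L_\sigma$. Let $j$ be the least index of an open slot whose call lies in it, or $M+1$ if there is none. The occurrence also contains the matching return, so
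$$x=x_1\,y\,x_2,\qquad y=p_j\cdots p_M\langle z\rangle q_M\cdots q_j.$$
The string $y$ is well matched. By the choice of $j$, no call of $x_1$ is matched in $x_2$. Hence $x_1,x_2\in F$.

Any two strings $y$ arising for the same $j$ are interchangeable. Indeed, slot lengths depend only on the index, so every occurrence of either covers exactly $\langle z\rangle$ and slots $j,\dots,M$. In both strings, every round that meets these slots has an open slot among them. Replacing one by the other thus preserves membership in $L_\sigma$.

This group has at most $(M+1)|F|^2=O(r^6)$ profiles. ∎

## B Proofs of Theorems in Section 5

**Proof of Lemma 5.1.** We build a pushdown automaton $B$ for $L_D$ that makes one transition per letter. It checks the annotation, guesses the kind and the end of each token, and runs that token's DFA. On the last letter of a token, it performs a transition of the VPA for $K$. It has at most $n'=\kappa n(s+1)$ states and $g$ stack symbols.

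Tokenizations are unique and the VPA is unambiguous, so $B$ is unambiguous. Since $K$ is well matched, we may delete all return transitions on the empty stack.

In a string of $L_D$, label the last letter of each call token as a call, and the last letter of each return token as a return. Label all other positions plain. These labels describe the stack operations of the accepting run, and they are well matched. Give the string the standard bracketing for these labels, and let $x$ be a constituent.

*Every occurrence of $x$ in $L_D$ has at most three labels unmatched within that occurrence.* The annotation records the state of $D$ at each position of $x$. Since $D$ resolves $L$, the call and return tokens lying wholly inside $x$ are the same in every occurrence. Let $S_x$ be their sequence of labels. At most one further token starts before an occurrence and ends inside it. So the non-plain labels of any occurrence form $S_x$, possibly preceded by one more label.

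Adding or removing a first label changes the number of unmatched labels by one. The occurrence of $x$ as a constituent has at most one unmatched label. Thus $S_x$ has at most two, and every occurrence has at most three.

Now let $p,q$ be states and $\pi,\pi'$ stack words. Let $M_x(p,\pi,q,\pi')$ count the transition sequences on $x$ from $p$ to $q$ in which matched pushes and pops agree, the unmatched pops remove $\pi$, and the unmatched pushes leave $\pi'$. Let $\lambda_{p,\pi,q,\pi'}(u,v)$ count, over all stack words $\rho$, the pairs of an initial run on $u$ ending in $(p,\pi\rho)$ and an accepting run on $v$ from $(q,\pi'\rho)$. The number of accepting runs on $uxv$ is
$$\sum_{p,\pi,q,\pi'}M_x(p,\pi,q,\pi')\,\lambda_{p,\pi,q,\pi'}(u,v).$$

By the claim, every term with $|\pi|+|\pi'|>3$ is zero. Modulo 2, the profile $[x]$ therefore lies in the span of the functions $\lambda_{p,\pi,q,\pi'}$ with $|\pi|+|\pi'|\le3$. There are ten choices for the two lengths, so there are at most $10\,n'^2g^3$ such functions. ∎
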